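# Learning Arbitrary Lindbladians without an Operator-Norm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to learn an arbitrary $n$-qubit Lindbladian from its time evolution when its operator norm is large or unknown. With fast control and quantum memory, every Pauli coefficient can be estimated to error $\varepsilon$ in total evolution time $\widetilde O(n^2(\Gamma/\varepsilon^2+\sqrt s/\varepsilon))$. Here $\Gamma$ is a known bound on the total dissipation rate, and $s\ge1$ is a known bound on $\sum_a\min\{1,h_a^2/\varepsilon^2\}$ for the Hamiltonian coefficients $h_a$. A bound $F$ on the Frobenius norm of the process matrix is also needed, but enters only logarithmically. This time is optimal apart from logarithms and the factor $n^2$, which becomes $\log^2M$ given $M$ candidate coefficients. The protocol is not computationally efficient in general.

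Without ancillas or control, we give a polynomial-time algorithm with $\widetilde O(\lambda^2/\varepsilon^2)$ experiments and evolution time $\widetilde O(\lambda/\varepsilon^2)$. The parameter $\lambda$ is a known bound on a *smoothed strength*, which ignores rare large eigenvalues. Among protocols without memory and control, both costs are nearly optimal for every singular-value distribution of the Hamiltonian, for large enough $n$ and up to a constant in the smoothing. Under a Frobenius bound alone, such protocols need $\widetilde\Theta(F^4/\varepsilon^4)$ experiments, whereas memory gives $\widetilde O(n^2F^2/\varepsilon^2)$ for closed systems. For extensive systems, the Hamiltonian contributes a factor $\sqrt n$ to the evolution time instead of $n$.

## 1 Introduction

A Markovian open system of $n$ qubits evolves under the channels $e^{t\mathcal L}$, where

$$\mathcal L(\rho)=-i\sum_{a\ne0}h_a[P_a,\rho]+\sum_{a,b\ne0}\gamma_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big).$$

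Characterizing the system means estimating the coefficients $h_a$ and $\gamma_{ab}$. Most algorithms for this task assume locality [ACG+26, LTW26, MBFR26] or sparsity [IRG+26, RIG+26, ZG26a]. Chen and Yu [CY26] removed both assumptions. Given a bound $\Lambda$ on the dynamical strength $\|\mathcal L^\dagger\|_{\infty\to\infty}$, they learn all coefficients with $\widetilde O(\Lambda^2/\varepsilon^2)$ experiments and evolution time $\widetilde O(\Lambda/\varepsilon^2)$. In the worst case over this class, memory and control save at most logarithmic factors. They ask whether these resources help in restricted settings, such as weak dissipation.

The remaining assumption concerns the fastest state of the system, although each Pauli coefficient is an average over all states. The two scales can be far apart. A sum of $n$ unit fields has norm $n$ but typical energy $\sqrt n$. A projector onto one basis state has norm $1$, but its coefficient vector has length $2^{-n/2}$. The operator norm also treats coherent and dissipative terms alike, even when dissipation is much weaker.

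> *Which properties of an arbitrary Lindbladian determine the cost of learning it?*

The answer depends on the learner. With control and memory, the evolution time is governed by the dissipation rate and a soft count of Hamiltonian terms. Without them, it is governed by the tail of the spectrum.

### 1.1 Results

**Access model and resource measures.** A protocol calls $e^{t\mathcal L}$ for times $t\ge0$ of its choice. We write $N_{\rm exp}$ for the number of calls and $T_{\rm tot}$ for their total duration, both maximized over runs. We consider three models.

- An *unrestricted* protocol has quantum memory and may apply any operation between calls.
- A *memory-free* protocol prepares a state, possibly with ancillas, makes one uninterrupted call, and measures everything. It repeats this adaptively. In particular, it has no control during the evolution.
- An *in situ* protocol is memory-free and uses no ancillas.

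The notation $\widetilde O$ hides powers of logarithms of $s$, of $1/\delta$, and of strengths divided by $\varepsilon$. The dependence on the number $M\ge2$ of requested coefficients is always displayed.

**Problem 1 (Lindbladian learning).** Estimate every $h_a$ and $\gamma_{ab}$ to error $\varepsilon$, with failure probability at most $\delta$. A coefficient absent from the output is read as zero.

**Strength parameters.** Let $\tau=2^{-n}\operatorname{tr}$, $H=\sum_ah_aP_a$, and $R=\sum_{a,b}\gamma_{ab}P_bP_a\succeq0$. The *total dissipation rate* is $\tau(R)=\sum_a\gamma_{aa}$. Writing $\mathcal L(\rho)=\sum_{a,b}\chi_{ab}P_a\rho P_b$, define

$$F(\mathcal L)=\Big(\sum_{a,b}|\chi_{ab}|^2\Big)^{1/2},\qquad s_\varepsilon(\mathcal L)=\sum_a\min\{1,h_a^2/\varepsilon^2\},$$

$$\lambda_\eta(\mathcal L)=\min\big\{\lambda\ge\eta:\ \tau\big((|H|-\lambda)_+\big)+\tau\big((R-\lambda)_+\big)\le\eta\big\}.$$

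We call these the *Frobenius strength*, the *soft sparsity*, and the *smoothed strength*. All are defined for every Lindbladian. They satisfy $F(\mathcal L)\le\Lambda$, $s_\varepsilon\le F(\mathcal L)^2/\varepsilon^2$, and $\lambda_\eta\le\max\{\eta,2\Lambda\}$.

**Learning with control and memory.** Our first result removes the operator norm from the evolution time.

**Theorem 1.1 (informal version of Theorems 4.3 and 5.1).** *Suppose bounds $\tau(R)\le\Gamma$, $s_\varepsilon\le s$, and $F(\mathcal L)\le F$ are known, with $s\ge1$. Given a list of $M$ coefficients that includes every $h_a$ with $|h_a|>\varepsilon$, an unrestricted protocol estimates the listed coefficients with*

$$T_{\rm tot}=\widetilde O\Big(\Big(\frac{\Gamma}{\varepsilon^2}+\frac{\sqrt s}{\varepsilon}\Big)\log^2M\Big).$$

*Listing all coefficients gives $\log^2M=O(n^2)$. Conversely, if $s<4^n$ and $F\ge3(\Gamma+\varepsilon\sqrt s)$, every protocol for Problem 1 on this class needs $T_{\rm tot}=\widetilde\Omega(\Gamma/\varepsilon^2+\sqrt s/\varepsilon)$.*

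This interpolates between the Heisenberg limit and the standard quantum limit, with no assumption of locality or exact sparsity. Given only $F\ge\varepsilon$, it yields $T_{\rm tot}=\widetilde O(n^2F/\varepsilon^2)$. The theorem bounds evolution time only: the protocol uses arbitrarily fast pulses and an inefficient collective measurement. For $k$-local Lindbladians with constant $k$, we obtain the bound without the factor $\log^2M$, in polynomial time and without ancillas (Corollary 4.4).

**Learning in situ.** Our second result gives the corresponding law without control or memory.

**Theorem 1.2 (informal version of Theorems 3.4 and 5.4).** *Given $\lambda\ge\lambda_{\varepsilon/32}(\mathcal L)$, an in situ algorithm solves Problem 1 in classical time polynomial in $n$, $\lambda/\varepsilon$, and $\log(1/\delta)$, with*

$$N_{\rm exp}=\widetilde O(\lambda^2/\varepsilon^2),\qquad T_{\rm tot}=\widetilde O(\lambda/\varepsilon^2).$$

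*Conversely, fix any Hamiltonian $H_0$ with $\lambda:=\lambda_{3\varepsilon}(H_0)>3\varepsilon$. For large enough $n$, memory-free protocols need $\Omega(\lambda^2/\varepsilon^2)$ experiments and time $\Omega(\lambda/\varepsilon^2)$ to learn $n$-qubit Hamiltonians with the singular-value distribution of $H_0$.*

The upper bound recovers the experimental costs of [CY26] as a special case. The lower bound applies to each spectrum separately.

**Corollary 1.3 (Frobenius strength; see Corollaries 3.5 and 5.5 and Theorem 4.5).** *Let $\varepsilon\le F/12$ and $n\ge C\log(F/\varepsilon)$ for a universal constant $C$. Under the promise $F(\mathcal L)\le F$, the optimal memory-free costs are*

$$N_{\rm exp}=\widetilde\Theta(F^4/\varepsilon^4),\qquad T_{\rm tot}=\widetilde\Theta(F^2/\varepsilon^3),$$

*even for closed systems. For closed systems, memory without control achieves $N_{\rm exp}=\widetilde O(n^2F^2/\varepsilon^2)$ and $T_{\rm tot}=\widetilde O(n^2F/\varepsilon^2)$.*

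**Extensive systems.** Let $H^{(i)}$ be the sum of the Pauli terms of $H$ that act on qubit $i$. Suppose that $\|H^{(i)}\|\le\Lambda_H$ for all $i$, and that the dissipator has local dynamical strength at most $\Lambda_D$ in the sense of [CY26]. The terms may have any weight.

**Corollary 1.4 (Local strength; see Corollary 3.5 and Theorem 5.6).** *For $\varepsilon\le\Lambda_H$, such Lindbladians can be learned in situ with*

$$T_{\rm tot}=\widetilde O\big((\sqrt n\,\Lambda_H+n\Lambda_D)/\varepsilon^2\big).$$

*This is optimal up to logarithms among memory-free protocols if $2^{-n/2}\Lambda_H\le\varepsilon\le\Lambda_H/6$ and either $\Lambda_D=0$ or $\varepsilon\le\Lambda_D/4096$.*

### 1.2 Related work

**Hamiltonian learning.** Control gives Heisenberg scaling for local Hamiltonians [HTFS23, BLMT24], and Dutkiewicz, O'Brien, and Schuster showed that it is necessary in several settings [DOS24]. For $s$ terms with unknown labels, Sinha and Tong achieve time $\widetilde O(s/\varepsilon)$ [ST25]. Theorem 1.1 gives $\widetilde O(\sqrt s/\varepsilon)$ for known labels. For unknown labels it gives $\widetilde O(n^2\sqrt s/\varepsilon)$, which improves on [ST25] only when $s\gg n^4$.

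Abbas et al. proved a lower bound of order $\sqrt s/\varepsilon$ in a stronger error metric [ACE+25]. He et al. treat dense Hamiltonians at the Heisenberg limit with a dimension-dependent cost [HLS+26]. Zhou and Gong determined the control-free time under an operator-norm bound [ZG26].

**Lindbladian learning.** The closest work is [CY26], whose two measurement procedures we use as a subroutine. Romanov et al. use error correction to learn sparse Lindbladians [RIG+26]. Our lower bound $\Omega(\Gamma/\varepsilon^2)$ is the dephasing bound of Arad et al. [ACG+26].

| Promise | Protocol | $T_{\rm tot}$ | Reference |
|---|---|---|---|
| Operator norm $\Lambda$ | In situ | $\widetilde\Theta(\Lambda/\varepsilon^2)$ | [CY26, ACG+26] |
| $s$ terms of size at most 1 | Control, ancillas | $\widetilde O(s/\varepsilon^2+s^2/\varepsilon)$ | [RIG+26] |
| Rate $\Gamma$, soft sparsity $s$ | Unrestricted | $\widetilde O((\Gamma/\varepsilon^2+\sqrt s/\varepsilon)\log^2M)$ | Theorem 1.1 |
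| Smoothed strength $\lambda$ | In situ | $\widetilde O(\lambda/\varepsilon^2)$ | Theorem 1.2 |
| Frobenius strength $F$ | In situ | $\widetilde\Theta(F^2/\varepsilon^3)$ | Corollary 1.3 |
| Local strength | In situ | $\widetilde O(n(\Lambda_H+\Lambda_D)/\varepsilon^2)$ | [CY26] |
| Local strength | In situ | $\widetilde\Theta((\sqrt n\Lambda_H+n\Lambda_D)/\varepsilon^2)$ | Corollary 1.4 |

*Table 1. Evolution times for entrywise learning, in the parameter ranges of the cited statements.*

**Tools from other work.** Section 4 relies on the dimension-free shadow tomography of Jeronimo, Huang, and Liu [JHL26]; see also [GPS+26]. It also uses three known ideas: telescoping over time scales as in multilevel Monte Carlo [Gil08], switching an evolution off by swapping in a mixed state [NSM15], and cancelling the learned part of a Hamiltonian [BLMT24, DOS24]. Memory separations for other learning tasks appear in [CCHL22].

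### 1.3 Technical overview

**Clipping the generator.** The derivatives of $\chi_{ab}(e^{t\mathcal L})$ can be huge, and dissipation can drive the system into the subspace where the generator is large. However, a process that passes through a small subspace retains little entanglement fidelity. We use this to show that clipping the spectra of $H$ and $R$ at $\lambda_\eta$ changes each entry by at most $3\eta t$. An extrapolation rule with bounded weights then makes the bias $O(\eta)$.

**Reducing the variance with a clock.** An eigenvalue of size $E$ is resolved at time $1/E$, where dividing by $t$ amplifies noise. We instead estimate the *change* in the finite difference between times $2t$ and $t$. A three-level clock puts the durations $0,t,2t$ in superposition. The change is the expectation of an observable that annihilates the initial clock state, so its variance is small. The Pauli label enters only on a reference register, and shadow tomography handles all labels at once.

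**Lower bounds.** We conjugate a prescribed spectrum by random unitaries. A memory-free protocol learns too little about the eigenbasis to predict its next outcome, so it effectively sees the averaged channel. That channel depends on the spectrum only through its characteristic function, which responds weakly to the signs of rare large eigenvalues.

### 1.4 Discussion

**Memory and control help.** The conclusion of [CY26] that memory is unnecessary is specific to the operator norm. Under the Frobenius norm, memory alone reduces the experiment count for closed systems quadratically when $n=\Theta(\log(F/\varepsilon))$. Theorem 1.1 also answers their question about weak dissipation: up to the factor $\log^2M$, it costs an additive $\Gamma/\varepsilon^2$ in time.

**Open questions.** We do not know whether the factor $n^2$ can be removed when no candidate list is given, or whether Theorem 1.1 can be made efficient in general. Our algorithms also take bounds on the relevant strengths as input.

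## 2 Background

### 2.1 Notation

Let $d=2^n$. We write $\|X\|$ for the operator norm and $\|X\|_p=\tau(|X|^p)^{1/p}$ for the *normalized* Schatten norms, where $|X|=(X^\dagger X)^{1/2}$. Thus $\|H\|_2^2=\sum_ah_a^2$.

Let $|\Phi_0\rangle$ be maximally entangled, with projector $\Phi_0$. Put $|\Phi_X\rangle=(X\otimes I)|\Phi_0\rangle$ and $|\Phi_a\rangle=|\Phi_{P_a}\rangle$. For any superoperator $\mathcal N$,

$$\chi_{ab}(\mathcal N)=\langle\Phi_a|(\mathcal N\otimes{\rm id})(\Phi_0)|\Phi_b\rangle,\qquad|\chi_{ab}(\mathcal N)|\le\|\mathcal N\|_\diamond .$$

The map $\rho\mapsto X\rho Y^\dagger$ has entries $\tau(P_aX)\overline{\tau(P_bY)}$.

### 2.2 Lindbladians and their strengths

Diagonalizing $(\gamma_{ab})$ gives traceless operators $J_k$ with

$$\mathcal L(\rho)=\sum_kJ_k\rho J_k^\dagger-K\rho-\rho K^\dagger,\qquad R=\sum_kJ_k^\dagger J_k,\qquad K=iH+R/2 .$$

For $a,b\ne0$ we have $\gamma_{ab}=\chi_{ab}(\mathcal L)$ and $h_a=\operatorname{Im}\chi_{0a}(\mathcal L)$. Moreover,

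$$\widetilde K:=K+\tfrac12\tau(R)I=-\sum_a\chi_{a0}(\mathcal L)P_a .\tag{1}$$

**Lemma 2.1.** *If $F(\mathcal L)\le F$, then $\tau(R),\|H\|_2,\|\widetilde K\|_2\le F$ and $\lambda_\eta\le\max\{\eta,F^2/(2\eta)\}$. If $\|\mathcal L^\dagger\|_{\infty\to\infty}\le\Lambda$, then $F(\mathcal L)\le\Lambda$, $\|H\|\le\Lambda$, and $\|R\|\le2\Lambda$.*

*Proof.* Equation (1) gives $\|\widetilde K\|_2\le F$, and hence the bounds on $\tau(R)$ and $\|H\|_2$. Summing all entries gives

$$F(\mathcal L)^2=2\tau(H^2)+\tfrac12\tau(R^2)+\tfrac12\tau(R)^2+\sum_{a,b}|\gamma_{ab}|^2 .\tag{2}$$

The bound on $\lambda_\eta$ follows from $(x-\lambda)_+\le x^2/(4\lambda)$.

The inequality $F(\mathcal L)\le\Lambda$ is the effective sparsity lemma of [CY26]. Finally, $\mathbb E_P[\mathcal L^\dagger(P)P]=-\widetilde K^\dagger$ for a uniform Pauli operator $P$, so $\|\widetilde K\|\le\Lambda$. Take Hermitian and anti-Hermitian parts. ∎

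### 2.3 Estimating channels and states

**Fact 2.2 ([CY26, Sections 3.3 and 4]).** *For any $n$-qubit channel $\mathcal E$ and $\alpha\in(0,1/2)$, an in situ algorithm estimates all entries $\chi_{ab}(\mathcal E)$ to error $\alpha$ with probability $1-\delta$. It uses $O(\alpha^{-2}\log(1/(\alpha\delta)))$ experiments and time $\operatorname{poly}(n,1/\alpha,\log(1/\delta))$, and outputs a sparse matrix.*

This is the single-time form of their two procedures. An entry larger than $\alpha$ forces $\chi_{aa},\chi_{bb}>\alpha^2$. Displacement sampling finds a polynomial list containing these labels, and Clifford probing estimates the entries on that list. Neither analysis uses any property of the channel.

**Fact 2.3 ([JHL26, Theorem 1.2]).** *In any finite dimension, the expectations of $M$ operators $0\preceq E_j\preceq I$ can be estimated to error $\alpha$, with probability $1-\delta$, from $O(\alpha^{-2}\log M\log(M/\delta))$ copies of a state.*

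**Lemma 2.4 (Small second moments).** *Let $O_1,\dots,O_M$ be Hermitian with $\operatorname{tr}(O_j^2\rho)\le v$. Their expectations can be estimated to error $\alpha$, with probability $1-\delta$, from*

$$O\Big(\big(1+v/\alpha^2\big)\log^2\frac{M(1+\sqrt v/\alpha)}{\delta}\Big)\ \text{copies of }\rho .$$

*Proof.* Let $k=\lceil16v/\alpha^2\rceil$. By Chebyshev's inequality, the empirical mean of $O_j$ on $k$ copies is within $\alpha/2$ of $\mu_j=\operatorname{tr}(O_j\rho)$ with probability at least $3/4$.

For each multiple $x$ of $\alpha/2$ with $|x|\le\sqrt v+\alpha$, consider the test on $\rho^{\otimes k}$ that accepts when this mean is at most $x$. Estimate all acceptance probabilities to error $1/5$ by Fact 2.3, and output the least $x$ whose estimate is at least $1/2$. Every $x<\mu_j-\alpha/2$ fails this criterion, and every $x\ge\mu_j+\alpha/2$ meets it. ∎

## 3 Learning in situ at the smoothed strength

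We first show that clipping the generator barely changes its process matrix (Section 3.1). We then extrapolate to time zero without amplifying that error (Section 3.2).

### 3.1 Clipping the generator

For a column $X=(X_k)_k$ of operators, put $|X|=(\sum_kX_k^\dagger X_k)^{1/2}$.

**Lemma 3.1 (Bottleneck inequality).** *Let $\mathcal M(\rho)=\sum_kX_k\rho Y_k^\dagger$. For all channels $\mathcal A,\mathcal B$ and all labels $a,b$,*

$$|\chi_{ab}(\mathcal A\mathcal M\mathcal B)|\le\tau(|X|)\,\tau(|Y|).$$

*Proof.* Let $A_i$ and $B_j$ be Kraus operators of the two channels. Define the seminorm

$$\nu_a(X)=\Big(\sum_{i,j,k}|\tau(P_aA_iX_kB_j)|^2\Big)^{1/2}.$$

Cauchy–Schwarz gives $|\chi_{ab}(\mathcal A\mathcal M\mathcal B)|\le\nu_a(X)\nu_b(Y)$. If $X_k=|u_k\rangle\langle v|$ with $\sum_k\|u_k\|^2=\|v\|^2=1$, then

$$d^2\nu_a(X)^2=\sum_{i,j,k}|\langle v|B_jP_aA_i|u_k\rangle|^2=\langle v|\,\mathcal B\Big(P_a\,\mathcal A\Big(\sum_k|u_k\rangle\langle u_k|\Big)P_a\Big)|v\rangle\le1 .$$

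The singular value decomposition of a general column now gives $\nu_a(X)\le\operatorname{tr}|X|/d$. ∎

**Lemma 3.2 (Clipping).** *Let $\lambda\ge\lambda_\eta(\mathcal L)$. There is a Lindbladian $\mathcal L'$ with $\|\mathcal L'\|_\diamond\le4\lambda$ such that, for all $a,b$ and $t\ge0$,*

$$|\chi_{ab}(\mathcal L-\mathcal L')|\le3\eta,\qquad|\chi_{ab}(e^{t\mathcal L}-e^{t\mathcal L'})|\le3\eta t .$$

*Proof.* Obtain $H'$ by clipping the eigenvalues of $H$ to $[-\lambda,\lambda]$. Set $J_k'=J_kg(R)$, where $g(x)=\min\{1,\sqrt{\lambda/x}\}$ and $g(0)=1$. The resulting Lindbladian has $R'=\min\{R,\lambda\}$ and diamond norm at most $2\|H'\|+2\|R'\|\le4\lambda$.

Let $\eta_H=\tau((|H|-\lambda)_+)$ and $\eta_R=\tau((R-\lambda)_+)$, so $\eta_H+\eta_R\le\eta$. With $X=J-J'$,

$$(\mathcal L-\mathcal L')(\rho)=\sum_k\big(X_k\rho J_k^\dagger+J_k'\rho X_k^\dagger\big)-(K-K')\rho-\rho(K-K')^\dagger .$$

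Since $|X|=(\sqrt R-\sqrt\lambda)_+$ and $\tau(R)\le\lambda+\eta\le2\lambda$, we have

$$\tau(|X|)\le\frac{\eta_R}{2\sqrt\lambda},\quad\tau(|J|)\le\sqrt{2\lambda},\quad\tau(|J'|)\le\sqrt\lambda,\quad\tau(|K-K'|)\le\eta_H+\frac{\eta_R}2 .$$

Lemma 3.1 therefore gives $|\chi_{ab}(\mathcal A(\mathcal L-\mathcal L')\mathcal B)|\le3\eta$ for all channels $\mathcal A,\mathcal B$. Identity channels give the first claim. The second follows from

$$e^{t\mathcal L}-e^{t\mathcal L'}=\int_0^te^{(t-u)\mathcal L}(\mathcal L-\mathcal L')e^{u\mathcal L'}\,du .\qquad∎$$

Put $G_{ab}(t)=\chi_{ab}(e^{t\mathcal L}-{\rm id})/t$. Expanding $e^{t\mathcal L'}$ in a power series gives

$$|G_{ab}(t)-\chi_{ab}(\mathcal L)|\le6\eta+16\lambda^2t\qquad\text{for }0<t\le1/(4\lambda).\tag{3}$$

### 3.2 The algorithm and guarantee

**Lemma 3.3 (Extrapolation).** *For $q\ge1$ and $T>0$, there are nodes $t_0,\dots,t_q\in[T/(q^2+1),T]$ and weights with $\sum_j|v_j|\le4$ such that $p(0)=\sum_jv_jp(t_j)$ for every polynomial $p$ of degree at most $q$.*

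*Proof.* Take the Chebyshev–Lobatto nodes of the interval, and let $v_j$ be the value at zero of the $j$th Lagrange polynomial. Zero lies outside the interval, so the $v_j$ alternate in sign. The Chebyshev polynomial $T_q$ alternates between $\pm1$ at the nodes. Hence $\sum_j|v_j|=T_q(1+2/q^2)\le\cosh2<4$. ∎

**Algorithm 1 (Learning at the smoothed strength).**

1. Set $\eta=\varepsilon/32$ and $T=1/(4\lambda)$. Choose the least $q\ge1$ with $(q+2)!\ge32\lambda/\eta$, and take $t_j,v_j$ from Lemma 3.3.
2. For each $j$, apply Fact 2.2 to $e^{t_j\mathcal L}$ with error $\alpha=\varepsilon T/(8(q^2+1))$ and failure probability $\delta/(q+1)$. Call the result $\hat\chi^{(j)}$.
3. For $(a,b)\ne(0,0)$, set $\hat\chi_{ab}=\sum_jv_j\hat\chi^{(j)}_{ab}/t_j$. Return $\hat h_a=\operatorname{Im}\hat\chi_{0a}$ and $\hat\gamma_{ab}=\hat\chi_{ab}$.

**Theorem 3.4.** *If $\lambda\ge\lambda_{\varepsilon/32}(\mathcal L)$, Algorithm 1 solves Problem 1 in situ with $N_{\rm exp}=\widetilde O(\lambda^2/\varepsilon^2)$ and $T_{\rm tot}=\widetilde O(\lambda/\varepsilon^2)$. Each call has duration $\widetilde\Theta(1/\lambda)$, and the classical time is $\operatorname{poly}(n,\lambda/\varepsilon,\log(1/\delta))$.*

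*Proof.* On $[0,T]$, the function

$$\frac{\chi_{ab}(e^{t\mathcal L'}-{\rm id})}t=\sum_{k\ge0}\frac{t^k\chi_{ab}(\mathcal L'^{\,k+1})}{(k+1)!}$$

is within $8\lambda/(q+2)!\le\eta/4$ of its Taylor polynomial of degree $q$. By Lemma 3.2, it is also within $3\eta$ of $G_{ab}(t)$. Its value at zero is within $3\eta$ of $\chi_{ab}(\mathcal L)$. Lemma 3.3 gives

$$\Big|\sum_jv_jG_{ab}(t_j)-\chi_{ab}(\mathcal L)\Big|\le4(\eta/4+3\eta)+3\eta=\varepsilon/2 .$$

The statistical error is at most $4\alpha(q^2+1)/T=\varepsilon/2$. The resource bounds follow from Fact 2.2 and $q=O(\log(2+\lambda/\varepsilon))$. ∎

**Corollary 3.5.** *Theorem 3.4 applies with the following values of $\lambda$.*

1. *If $F(\mathcal L)\le F$ and $\varepsilon\le F$, take $\lambda=16F^2/\varepsilon$.*
2. *Under the local bounds $\Lambda_H,\Lambda_D$, with $\varepsilon\le\Lambda_H$, take $\lambda=\widetilde O(\sqrt n\Lambda_H+n\Lambda_D)$.*

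*Proof.* Part 1 follows from Lemma 2.1. In part 2, the dissipator has dynamical strength at most $n\Lambda_D$, so $\|R\|\le2n\Lambda_D$.

For $H$ we use the concentration argument of [DMTL21]. Write $H=H^{(n)}+H_-$, where $H_-$ acts trivially on qubit $n$. By convexity, $e^{\theta H^{(n)}}\preceq\cosh(\theta\Lambda_H)I+cH^{(n)}$ for a scalar $c$. Since $\tau(e^{\theta H_-}H^{(n)})=0$, the Golden–Thompson inequality gives

$$\tau(e^{\theta H})\le\cosh(\theta\Lambda_H)\,\tau(e^{\theta H_-}).$$

The operator $H_-$ is a normalized partial trace of $H$, so it obeys the same local bound. Iterating gives $\tau(e^{\theta H})\le e^{n\theta^2\Lambda_H^2/2}$. With $\theta=\pm1/(\sqrt n\Lambda_H)$, we obtain

$$\tau\big((|H|-\lambda)_+\big)\le4\sqrt n\Lambda_H\,e^{-\lambda/(\sqrt n\Lambda_H)} .\qquad∎$$

## 4 Learning with quantum memory

Both protocols of this section use the following identity. For any function $S$ and times $t_j=2^{-j}t_0$,

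$$\frac{S(t_\ell)}{t_\ell}=\frac{S(t_0)}{t_0}+\sum_{j=1}^{\ell}\frac{2S(t_j)-S(2t_j)}{2t_j}.\tag{4}$$

The task is to estimate each numerator in the sum with a variance that decreases with $t_j$.

### 4.1 The clock state

Let $A_t=e^{-t\widetilde K}$, which is a contraction, and let $S_a(t)=-\operatorname{Im}\tau(P_aA_t)$ for $a\ne0$. Then $S_a(0)=0$ and $S_a'(0)=h_a$. If $F(\mathcal L)\le F$, then $|S_a''(t)|\le|\tau(P_a\widetilde KA_t\widetilde K)|\le F^2$. Hence

$$|S_a(t)/t-h_a|\le F^2t/2 .\tag{5}$$

Prepare a three-level clock in $|+\rangle=(|0\rangle+|1\rangle+|2\rangle)/\sqrt3$, and prepare data and reference registers in $|\Phi_0\rangle$. There are two consecutive time slots of length $t$. Clock value $c$ is *on* during the last $c$ slots and *off* before them.

Divide each slot into steps of length $\nu$. In each step, do the following.

1. Take a fresh maximally mixed register, and swap it with the data if the clock is on.
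2. Apply $e^{\nu\mathcal L}$ to the fresh register.
3. Undo the conditional swap and discard the fresh register.

At the end, discard the data. Let $\rho_t$ be the limit, as $\nu\to0$, of the state of the clock and reference. One copy costs evolution time $2t$.

**Lemma 4.1.** *Let $Y=i(|0\rangle\langle1|+|1\rangle\langle2|+|2\rangle\langle0|)+{\rm h.c.}$ and $Y_0=i|0\rangle\langle1|+{\rm h.c.}$ For $a\ne0$,*

$$\operatorname{tr}[(Y_0\otimes P_a^\top)\rho_t]=\tfrac23S_a(t),\qquad\operatorname{tr}[(Y\otimes P_a^\top)\rho_t]=\tfrac23\big(2S_a(t)-S_a(2t)\big),$$

$$\operatorname{tr}[(Y\otimes P_a^\top)^2\rho_t]\le3t\,\tau(R)+2t^2\|H\|_2^2 .$$

*Proof.* Consider one step on a block $|c\rangle\langle c'|\otimes X$ with $c\ge c'$. If both values are off, $X$ is unchanged. If both are on, $e^{\nu\mathcal L}$ acts on the data. If only $c$ is on, and $V_k$ are Kraus operators of $e^{\nu\mathcal L}$, then $X$ is multiplied on the left by

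$$\sum_k\overline{\tau(V_k)}\,V_k=\sum_a\chi_{a0}(e^{\nu\mathcal L})P_a=I-\nu\widetilde K+O(\nu^2).$$

In the limit, the block is first multiplied by $A_{(c-c')t}$ and then evolved by $e^{c't\mathcal L}$. The latter map preserves the trace, so it disappears when the data is discarded. For every label $a$, including $a=0$,

$$\operatorname{tr}[(|c'\rangle\langle c|\otimes P_a^\top)\rho_t]=\tfrac13\tau(P_aA_{(c-c')t}).$$

This gives both expectations.

Next, $Y^2=3(I-|+\rangle\langle+|)$. With $u(t)=1-\operatorname{Re}\tau(A_t)$, the second moment is therefore $\frac43u(t)+\frac23u(2t)$. Since $\|\widetilde K-iH\|_1=\tau(R)$, Duhamel's formula gives $|\tau(A_t)-\tau(e^{-itH})|\le t\,\tau(R)$. Thus $u(t)\le t\,\tau(R)+t^2\|H\|_2^2/2$, which proves the last claim. ∎

**Lemma 4.2 (One round).** *Suppose $F(\mathcal L)\le F$ and $B\ge\tau(R)+\|H\|_2+\varepsilon$, with $F$ and $B$ known. Any $M$ Hamiltonian coefficients can be estimated to error $\varepsilon$, with probability $1-\delta$, from clock states of total evolution time $\widetilde O(B\varepsilon^{-2}\log^2M)$.*

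*Proof.* Set $t_0=1/B$, and take the least $\ell\ge0$ with $t_\ell\le\varepsilon/F^2$. By (5), it suffices to estimate each of the $\ell+1$ terms on the right of (4) to error $\varepsilon'=\varepsilon/(2\ell+2)$.

Term $j$ requires the expectations of $M$ observables in $\rho_{t_j}$ to error $\Theta(\varepsilon't_j)$. We use $Y_0$ for $j=0$ and $Y$ otherwise. In both cases the second moments are $O(Bt_j)$. By Lemma 2.4, this term takes $\widetilde O\big(B\varepsilon^{-2}t_j^{-1}\log^2M\big)$ copies, each of duration $2t_j$. Sum over $j$ and take a union bound. ∎

### 4.2 The algorithm and guarantee

The cost in Lemma 4.2 depends on the Hamiltonian through $\|H\|_2$. We can reduce this norm by cancelling the coefficients that are already known.

**Algorithm 2 (Learning with control and memory).**

1. Put $\varepsilon_j=2^j\varepsilon$, and let $r\ge1$ be least with $\varepsilon_r\ge F$. Initialize $\hat h=0$.
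2. For $j=r-1,\dots,0$:
   - Set $g_a=\hat h_a$ if $|\hat h_a|>4\varepsilon_j$, and $g_a=0$ otherwise.
   - Simulate $\mathcal L_j=\mathcal L+i[\sum_ag_aP_a,\cdot\,]$ by alternating short calls with known unitaries.
   - Apply Lemma 4.2 to $\mathcal L_j$ and the listed labels, with error $\varepsilon_j$ and $B=\Gamma+7\varepsilon_j\sqrt s$. Add $g$ to the result to obtain the new $\hat h$.
3. Estimate the listed dissipative coefficients from short-time Choi states, using Lemma 2.4.

**Theorem 4.3.** *Suppose $\tau(R)\le\Gamma$, $s_\varepsilon(\mathcal L)\le s$, and $F(\mathcal L)\le F$, with $s\ge1$. Let a list of $M$ coefficients contain every $h_a$ with $|h_a|>\varepsilon$. With sufficiently short steps, Algorithm 2 estimates all listed coefficients to error $\varepsilon$, with probability $1-\delta$, and*

$$T_{\rm tot}=\widetilde O\big((\Gamma/\varepsilon^2+\sqrt s/\varepsilon)\log^2M\big).$$

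*Proof.* *Step 1. Hamiltonian coefficients.* We show that $|\hat h_a-h_a|\le2\varepsilon_j$ for all $a$ at the start of round $j$. This holds initially because $|h_a|\le F$. It always holds for unlisted labels.

Assume it holds at round $j$. If $g_a\ne0$, then $|h_a-g_a|\le2\varepsilon_j<|h_a|$. If $g_a=0$, then $|h_a|\le6\varepsilon_j$. In both cases $|h_a-g_a|\le\min\{|h_a|,6\varepsilon_j\}$. Consequently

$$\sum_a(h_a-g_a)^2\le36\,\varepsilon_j^2\,s,$$

and $F(\mathcal L_j)\le F$ by (2). Lemma 4.2 therefore applies and reduces the error to $\varepsilon_j$. Simulating $\mathcal L_j$ for time $t$ uses evolution time $t$, so the round costs $\widetilde O((\Gamma/\varepsilon_j^2+\sqrt s/\varepsilon_j)\log^2M)$. These costs sum geometrically.

*Step 2. Dissipative coefficients.* Set $\eta=\varepsilon/32$, $\lambda=\max\{\eta,F^2/(2\eta)\}$, and $t=\varepsilon/(256\lambda^2)$. By (3), $|G_{ab}(t)-\chi_{ab}(\mathcal L)|\le\varepsilon/4$ for all $a,b$.

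For $a,b\ne0$, the real and imaginary parts of $|\Phi_b\rangle\langle\Phi_a|$ have squares bounded by $I-\Phi_0$. Their second moments in the Choi state of $e^{t\mathcal L}$ are thus at most

$$1-\chi_{00}(e^{t\mathcal L})\le(\Gamma+\varepsilon)t .$$

Estimate their expectations to error $\varepsilon t/2$ by Lemma 2.4, and divide by $t$. The error in $\gamma_{ab}$ is at most $\varepsilon/4+\varepsilon/\sqrt2<\varepsilon$. The time is $\widetilde O((\Gamma+\varepsilon)\varepsilon^{-2}\log^2M)$.

*Step 3. Finite steps.* Give each of the $r+1$ stages failure probability $\delta/(2r+2)$. The ideal protocol uses a bounded number of states. The product formulas that prepare them converge uniformly on the compact set $\{F(\mathcal L)\le F\}$. A small enough step therefore adds at most $\delta/2$ to the failure probability, and it does not change $T_{\rm tot}$. ∎

**Corollary 4.4 (Local Lindbladians).** *Suppose also that $\mathcal L$ is $k$-local for constant $k$. Then Problem 1 can be solved with $T_{\rm tot}=\widetilde O(\Gamma/\varepsilon^2+\sqrt s/\varepsilon)$, using control but no ancillas. The running time is polynomial in $n$, $s$, $\Gamma/\varepsilon$, $F/\varepsilon$, and $1/\delta$.*

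*Proof.* A Hermitian $X$ of Pauli degree at most $k$ satisfies $\|X\|_p\le(p-1)^{k/2}\|X\|_2$ for $p\ge2$ [MO10]. Combined with $\|R\|_2^3\le\|R\|_1\|R\|_4^2$, this gives $\|R\|_2\le3^k\tau(R)$. Since $\tau((|X|-\lambda)_+)\le\|X\|_p^p/\lambda^{p-1}$, a logarithmic choice of $p$ yields

$$\lambda_\eta=\widetilde O(\|H\|_2+\tau(R)+\eta).$$

We can therefore replace Lemma 4.2 by Theorem 3.4 in Algorithm 2, keeping only $k$-local estimates. The last round also returns the $\gamma_{ab}$. All operator norms are at most $n^{O(k)}F$, so polynomially many product-formula steps suffice. ∎

### 4.3 Closed systems without control

**Theorem 4.5.** *Let $\mathcal L=-i[H,\cdot\,]$ with $F(\mathcal L)\le F$, and let $\varepsilon\le F$. Any $M$ coefficients can be estimated to error $\varepsilon$, with probability $1-\delta$, by collectively measuring $\widetilde O(F^2\varepsilon^{-2}\log^2M)$ Choi states. Their evolution times are fixed in advance and are at most $1/F$.*

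*Proof.* Write $U_t=e^{-itH}$ and $f_t=\tau(U_t)$. Put $c(t)=|f_t|^2$ and $\xi_a(t)=\tau(P_aU_t)\overline{f_t}$. For $a\ne0$ we have $\xi_a(0)=0$, $\xi_a'(0)=-ih_a$, and $|\xi_a''|\le4F^2$. Apply (4) to $S=-\operatorname{Im}\xi_a$ with $t_0=1/F$. Then $\ell=O(\log(2F/\varepsilon))$ levels give bias at most $\varepsilon/2$.

Fix $t=t_j$ with $j\ge1$, and put $u=Ft\le1/2$ and $Q=I-\Phi_0$. On the state $|\Phi_{U_t}\rangle|\Phi_{U_{2t}}\rangle$, consider

$$W_a={\rm SWAP}\,\big(\Phi_0\otimes Q(P_a\otimes I)Q\big).$$

Its expectation is $w_a=f_t\overline{f_{2t}}\;\tau\big((U_t-f_t)^\dagger P_a(U_{2t}-f_{2t})\big)$. Using $U_{2t}U_t^\dagger=U_t$, we get $w_0=f_t^2\overline{f_{2t}}-c(t)c(2t)$. For $a\ne0$ we get

$$w_a=\Big(c(2t)+\frac{w_0}{c(t)}\Big)\xi_a(t)-c(2t)\overline{\xi_a(t)}-c(t)\xi_a(2t).$$

Taking imaginary parts gives

$$\operatorname{Im}\big[2\xi_a(t)-\xi_a(2t)\big]=\operatorname{Im}\Big[w_a+2\big(1-c(2t)\big)\xi_a(t)-\big(1-c(t)\big)\xi_a(2t)-\frac{w_0\,\xi_a(t)}{c(t)}\Big].\tag{6}$$

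We have $1-c(t)\le u^2$, $1-c(2t)\le4u^2$, and $|w_0|\le2u^2$. Also,

$$W_a^\dagger W_a+W_aW_a^\dagger\preceq\Phi_0\otimes Q+Q\otimes\Phi_0 .$$

Thus $Q$ and the real and imaginary parts of $W_a$ have second moments $O(u^2)$.

For small $\kappa$, Lemma 2.4 estimates $w_a,w_0,c(t),c(2t)$ to error $\kappa u$ from $\widetilde O(\kappa^{-2}\log^2M)$ copies. It estimates the Choi entries $\xi_a$ to error $\kappa$ at the same cost. On the right of (6), each $\xi_a$ is multiplied by a quantity of size $O(u^2)$, so the total error is $O(\kappa u)$.

Every term of (4), including the first, is now known to error $O(\kappa F)$. Take $\kappa$ to be a small constant times $\varepsilon/(F(\ell+1))$. ∎

## 5 Lower bounds

Protocols in this section succeed with probability at least $2/3$. As usual, they make finitely many calls and their measurements have finitely many outcomes.

### 5.1 Unrestricted protocols

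**Theorem 5.1.** *Let $1\le s<4^n$ and $F\ge3(\Gamma+\varepsilon\sqrt s)$. Every protocol that solves Problem 1 whenever $\tau(R)\le\Gamma$, $s_\varepsilon\le s$, and $F(\mathcal L)\le F$ has*

$$T_{\rm tot}=\Omega\Big(\frac\Gamma{\varepsilon^2}+\frac{\sqrt s}{\varepsilon\sqrt{\log(2s)}}\Big).$$

*Proof.* We may assume $s$ is an integer. Write $T=T_{\rm tot}$. The Hamiltonians $\pm2\varepsilon Z_1$ lead to purified final states at distance at most $4\varepsilon T$, so $T=\Omega(1/\varepsilon)$. This covers the first term if $\Gamma<6\varepsilon$, and the second if $s<32$.

For the first term, compare single-qubit dephasing at rates $\Gamma$ and $\Gamma-3\varepsilon$, as in [ACG+26]. The protocol can be simulated from a Poisson process of that rate on $[0,T]$. The two processes have relative entropy $O(\varepsilon^2T/\Gamma)$, which must be $\Omega(1)$.

For the second term we count dimensions, as in [FGGS99]. Choose $s$ nonidentity labels on $\lceil\log_4(s+1)\rceil$ qubits, and let $H_x=2\varepsilon\sum_ax_aP_a$ for uniform $x\in\{\pm1\}^s$. A successful protocol recovers $x$. By matrix concentration [Tro12], $\|H_x\|\le\Lambda_1=O(\varepsilon\sqrt{s\log(2s)})$ for a $0.99$ fraction of $x$.

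Purify the protocol and place the calls of each branch consecutively in $[0,T]$. Truncate the Dyson series of the final state at order $k=\lceil e^2\Lambda_1T\rceil+7$. When $\|H_x\|\le\Lambda_1$, the error is below $10^{-3}$.

The truncated state is a polynomial of degree at most $k$ in $x$. It therefore lies in a fixed subspace of dimension at most $\sum_{j\le k}\binom sj$. The average probability of recovering $x$ is then at most $0.02+2^{-s}\sum_{j\le k}\binom sj$. This forces $k\ge s/2$, so $T=\Omega(s/\Lambda_1)$. ∎

### 5.2 Two lemmas on memory-free protocols

For distributions $p,q$, write $\mathsf h^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$. If $p$ and $q$ come from one measurement on unit vectors $\psi$ and $\psi'$, then $\mathsf h\le\|\psi-\psi'\|$. We may take all inputs to be pure.

The first lemma is a form of the subadditivity of Hellinger distance [Jay09].

**Lemma 5.2.** *Let $\mathbb P,\mathbb Q$ be the transcript laws of one protocol under two families of channels. Let $p_i,q_i$ be the laws of outcome $i$ given the past. There is a universal $\kappa_0>0$ such that $\mathbb E_{\mathbb P}\sum_i\mathsf h^2(p_i,q_i)\le\kappa_0$ implies ${\rm TV}(\mathbb P,\mathbb Q)\le0.1$.*

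*Proof.* Let $Z_i=\sqrt{q_i/p_i}-1$ at the observed outcome. Under $\mathbb P$, its conditional mean is $-\mathsf h^2(p_i,q_i)/2$ and its conditional second moment is at most $\mathsf h^2(p_i,q_i)$. Hence $\mathbb E|\sum_iZ_i|\le\sqrt{\kappa_0}+\kappa_0$ and $\mathbb E\sum_iZ_i^2\le\kappa_0$.

For small $\kappa_0$, both $|\sum_iZ_i|$ and $\sum_iZ_i^2$ are at most $0.01$ with probability at least $0.95$. On that event, the likelihood ratio $\prod_i(1+Z_i)^2$ is at least $e^{-0.04}$. ∎

Let $D$ be Hermitian on $n-1$ qubits with $\|D\|\le\Lambda_0$. For independent Haar unitaries $V=(V_0,V_1)$, put

$$H_V=V_0DV_0^\dagger\oplus(-V_1DV_1^\dagger),$$

where the two blocks are the eigenspaces of $Z_1$. The next proof adapts the information bound of Russo and Zou [RZ16].

**Lemma 5.3 (Averaging the eigenbasis).** *Suppose a memory-free protocol has $\sum_i\min\{1,\Lambda_0t_i\}\le W$ on every run. Compare its transcript when $V$ is drawn once with its transcript when $V$ is redrawn before each experiment. The total variation distance is $O(W\sqrt{nW/d})$.*

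*Proof.* Put $w_i=\min\{1,\Lambda_0t_i\}$, so that $\|e^{-it_iH_V}-I\|\le2w_i$. Calls with $t_i=0$ can be ignored.

*Step 1. The transcript carries little information about $V$.* Fix a history. Let $\psi$ be the next input, $\psi_{\rm anc}$ its ancilla marginal, and $w$ the weight of the call. Let $p_V$, $p_0$, and $\pi$ be the outcome laws on the evolved state, on $\psi$, and on $(I/d)\otimes\psi_{\rm anc}$.

Every state with ancilla marginal $\psi_{\rm anc}$ is bounded by $dI\otimes\psi_{\rm anc}$, so $p_V\le d^2\pi$. The law $q=(1-w^2)p_0+w^2\pi$ does not depend on $V$, and it satisfies

$$p_V/q\le d^2/w^2,\qquad\mathsf h(p_V,q)\le2w+\sqrt2\,w .$$

The inequality ${\rm KL}(p\|q)\le(2+\ln\max(p/q))\,\mathsf h^2(p,q)$ [YB98] gives ${\rm KL}(p_V\|q)=O(nw)$. By the chain rule, the mutual information $\mathcal I$ between $V$ and the transcript is $O(nW)$.

*Step 2. This information does not help predict the next outcome.* Let $\kappa_i$ be the relative entropy, with respect to Haar measure, of the posterior of $V$ before experiment $i$. Given the history, the probability of any event in that experiment is an $8w_i$-Lipschitz function of $V$ in the unnormalized Hilbert–Schmidt metric. It is therefore subgaussian with variance proxy $O(w_i^2/d)$ [Mec19, Theorem 5.17].

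By the variational formula for relative entropy, its posterior and prior means differ by $O(w_i\sqrt{\kappa_i/d})$. Replacing experiments one at a time bounds the total variation distance by

$$O(d^{-1/2})\;\mathbb E\sum_iw_i\sqrt{\kappa_i}.$$

The sequence $\kappa_i$ is a submartingale whose terminal value has mean $\mathcal I$, and $w_i$ is determined by the past. Thus $\mathbb E\sum_iw_i\kappa_i\le W\mathcal I$. Cauchy–Schwarz gives $\mathbb E\sum_iw_i\sqrt{\kappa_i}\le W\sqrt{\mathcal I}$. ∎

### 5.3 A lower bound for every spectrum

**Theorem 5.4.** *Let $H_0$ be a traceless Hamiltonian on $m$ qubits with $\lambda:=\lambda_{3\varepsilon}(H_0)>3\varepsilon$. Let $n\ge m+C\log(\|H_0\|/\varepsilon)$ for a universal constant $C$. Suppose a memory-free protocol estimates the coefficient of $Z_1$ to error $\varepsilon$ for every traceless $n$-qubit Hamiltonian with the singular-value distribution of $H_0$. Then*

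$$N_{\rm exp}=\Omega(\lambda^2/\varepsilon^2)\qquad\text{and}\qquad T_{\rm tot}=\Omega(\lambda/\varepsilon^2).$$

*Proof.* *Step 1. The instances.* Put $\Lambda_0=\|H_0\|$ and $G=|H_0|\otimes I$ on $n-2$ qubits. By continuity, $\tau((G-\lambda)_+)=3\varepsilon$. Each eigenvalue of $G$ contributes at most $\Lambda_02^{2-n}\le\varepsilon$ to $\tau(G)$. We can therefore choose a projector $\Pi$ onto some eigenvectors with eigenvalues above $\lambda$ such that $2\varepsilon\le\tau(\Pi G)\le3\varepsilon$.

Set $D=G\oplus(2\Pi-I)G$. The Hamiltonians $\pm H_V$ are traceless and have the required singular values. Their $Z_1$ coefficients are $\pm\tau(D)=\pm\tau(\Pi G)$. The two transcript laws, averaged over $V$, thus have distance at least $1/3$.

*Step 2. The averaged channels.* Let $f(t)=\tau(e^{-itD})$. Eigenvalues outside $\Pi$ occur in opposite pairs, so

$$|\operatorname{Im}f(t)|=|\tau(\Pi\sin tG)|\le3\varepsilon\min\{t,1/\lambda\}.$$

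Write $e^{-itH_V}=(fI\oplus\bar fI)+(X_0\oplus X_1)$. The $X_i$ are independent Haar conjugates of traceless operators, with mean zero and $\|X_i\|_2^2=1-|f|^2$. The averaged channel is conjugation by $fI\oplus\bar fI$ plus two completely positive maps. By the second-moment formula for Haar unitaries, those two maps depend only on $1-|f|^2$.

Replacing $H_V$ by $-H_V$ conjugates $f$ and leaves those maps unchanged. The two averaged channels therefore have Stinespring isometries at distance $2|\operatorname{Im}f(t)|$. Every experiment on them satisfies

$$\mathsf h^2\le36\,\varepsilon^2\min\{1/\lambda^2,\ t/\lambda\}.$$

*Step 3. Conclusion.* Suppose $N_{\rm exp}\le c\lambda^2/\varepsilon^2$ or $T_{\rm tot}\le c\lambda/\varepsilon^2$ for a small constant $c$. By Lemma 5.2, the transcripts for the averaged channels have distance at most $0.1$.

In either case Lemma 5.3 applies with $W=\Lambda_0^2/\varepsilon^2$. For large $C$, each true transcript law is within $0.05$ of its averaged version. The true laws then have distance at most $0.2$, a contradiction. ∎

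**Corollary 5.5.** *Let $\varepsilon\le F/12$ and $n\ge C\log(F/\varepsilon)$. Memory-free learning of closed systems with $F(\mathcal L)\le F$ needs $N_{\rm exp}=\Omega(F^4/\varepsilon^4)$ and $T_{\rm tot}=\Omega(F^2/\varepsilon^3)$.*

*Proof.* Choose $p=2^{-k}\in[72\varepsilon^2/F^2,\,144\varepsilon^2/F^2)$ and $\mu=F/\sqrt{2p}$. The Hamiltonian $H_0=\mu Z\otimes|0\rangle\langle0|^{\otimes k}$ has Frobenius strength $F$ by (2). Since $\mu p\ge6\varepsilon$,

$$\lambda_{3\varepsilon}(H_0)=\mu-3\varepsilon/p\ge\mu/2\ge F^2/(34\varepsilon)>3\varepsilon .$$

Apply Theorem 5.4. ∎

### 5.4 A lower bound for extensive systems

**Theorem 5.6.** *Let $2^{-n/2}\Lambda_H\le\varepsilon\le\Lambda_H/6$. Every memory-free protocol that solves Problem 1 for closed systems with $\max_i\|H^{(i)}\|\le\Lambda_H$ has $T_{\rm tot}=\Omega(\sqrt n\Lambda_H/\varepsilon^2)$. The hard instances have at most $n+1$ Pauli terms.*

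*Proof.* Let $k=\lfloor\log_2(\Lambda_H/\varepsilon)\rfloor\le n/2$. Set $\omega_i=2^{-i-1}\Lambda_H$ for $i\le k$, and $\omega_i=\Lambda_H/2$ otherwise. With $g=3\varepsilon$, define

$$H_*=\sum_i\omega_iZ_i,\qquad H_y=H_*+gX^y\quad(y\in\{0,1\}^n,\ y\ne0).$$

These Hamiltonians satisfy the promise, and the protocol must distinguish $H_*$ from each $H_y$.

On the span of $|z\rangle$ and $|z\oplus y\rangle$, the operator $H_y$ equals a scalar plus $\Delta Z+gX$, where $\Delta=\sum_iy_i(-1)^{z_i}\omega_i$. For fixed $z$ and uniform $y$, the variable $\Delta$ lies on a lattice of spacing $2^{-k-1}\Lambda_H<\varepsilon$. Each lattice point has probability $O(2^{-k}/\sqrt n)$. Hence

$$\Pr_y[\,|\Delta|\le x\,]=O\big(x/(\sqrt n\Lambda_H)\big)\qquad\text{for all }x\ge\varepsilon .\tag{7}$$

Let $b(\Delta)=\|e^{-it(\Delta Z+gX)}-e^{-it\Delta Z}\|$. The two rotation axes differ by at most $g/|\Delta|$, and the two frequencies by at most $g^2/|\Delta|$. Thus

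$$b(\Delta)\le\min\{\beta,\ A/|\Delta|\},\qquad\beta=\min\{2,gt\},\qquad A=g(1+gt).$$

Here $A/\beta\ge g$ and $A\beta\le3g^2t$. Summing (7) over dyadic multiples of $A/\beta$ gives $\mathbb E_y\,b(\Delta)^2=O(\varepsilon^2t/(\sqrt n\Lambda_H))$.

Both evolutions are block diagonal. For an input whose system register has computational-basis distribution $p(z)$, we therefore have $\mathsf h^2\le\sum_zp(z)\,b(\Delta(z,y))^2$. Average over $y$ and over transcripts under $H_*$. Some $y$ satisfies

$$\mathbb E\sum_i\mathsf h^2(p_i,q_i)=O\big(\varepsilon^2T_{\rm tot}/(\sqrt n\Lambda_H)\big).$$

Lemma 5.2 completes the proof. ∎

The remaining term $\Omega(n\Lambda_D/\varepsilon^2)$ in Corollary 1.4 is the evolution-time lower bound of [CY26], applied with local strength $\Lambda_D/2$. Its instances have Hamiltonian $\pm2\varepsilon Z$ on one qubit, so they satisfy both local bounds.

## AI use disclosure

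This manuscript, including its proofs, was written by an AI system.
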